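\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\pat}[2]{\mathbf{#1}+\mathbf{#2}}
\newcommand{\pareto}{{\succ_0}\otimes{\succ}}
\newcommand{\prior}{{\succ_0}\rhd{\succ}}
\newcommand{\comp}{{\succ_0}\mathbin{\theta}{\succ}}

\title{Order Preservation under Preference Revision:\\
A Pareto Criterion and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference relation can be revised by composing it with a second one and
taking the transitive closure. Chomicki proved that revising one strict partial
order with another yields a strict partial order if one of them is an interval
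order and no pair is ordered by them in opposite ways. We derive this from a
more general criterion for Pareto composition that tolerates such conflicts. In
particular, it suffices that the fractional weak discrepancies of the two
orders have product below $1$, and this bound is best possible. We then
classify union, prioritized and Pareto composition over all pairs of classes of
orders defined by forbidding two mutually incomparable chains of given sizes.
There are three cases. In the first, the revision is always a strict partial
order. In the second, it is one exactly when the composition has no cycle of
length at most four. In the third, no first-order test exists, and the question
is PSPACE-complete for quantifier-free equality and rational-order formulas.
The third case already includes the Pareto composition of a semiorder with an
interval order.
\end{abstract}

\section{Introduction}\label{sec:intro}

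A \emph{preference query} returns the tuples of a database relation that are
undominated under a binary preference relation \cite{Ch03,Kie02}. This relation
should be a strict partial order (SPO), since then a nonempty finite input has
a nonempty answer and the standard evaluation algorithms apply. Chomicki
\cite{Ch07} studied what happens when the user \emph{revises} an SPO $\succ$
with another SPO $\succ_0$. The revised relation is the transitive closure
$\TC(\comp)$, where $\theta$ is union ($\cup$), prioritized composition
($\rhd$) or Pareto composition ($\otimes$).

His main preservation result \cite[Theorem~1]{Ch07} says that the revision is
an SPO if one of the two relations is an interval order and they are
\emph{$0$-compatible}, meaning that they order no pair in opposite ways. For
$\rhd$, the weaker condition of $1$-compatibility suffices when the interval
order is $\succ_0$ \cite[Theorem~2]{Ch07}. For $\otimes$ he introduced a still
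weaker necessary condition, $2$-compatibility, but obtained no preservation
theorem from it. This leaves a substantial gap: on $0$-compatible relations
Pareto composition is simply union, and it differs from union only when there
are conflicts to resolve.

\begin{example}\label{ex:car}
Consider $\mathit{Car}(\mathit{Make},\mathit{Year},\mathit{Price})$ with
integer years. A user prefers the newer of two cars if they have the same make
or are at least $k$ years apart. She then adds a preference for substantially
cheaper cars:
\begin{align*}
(m,y,p)\succ(m',y',p')&\ \equiv\ (m=m'\wedge y>y')\vee y\ge y'+k,\\
(m,y,p)\succ_0(m',y',p')&\ \equiv\ p+1000<p'.
\end{align*}
For $k=3$ the Pareto composition has the cycle $t_1,t_2,t_3,t_4,t_5,t_1$:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
&$t_1$&$t_2$&$t_3$&$t_4$&$t_5$\\\hline
\emph{Make}&VW&VW&VW&VW&Kia\\
\emph{Year}&2003&2002&2001&2000&2001\\
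\emph{Price}&12400&11600&10800&10000&11200\\\hline
\end{tabular}
\end{center}
For $k=2$ the relations are neither $0$- nor $1$-compatible, neither is a weak
order, and $\succ$ is not an interval order, so the theorems of \cite{Ch07} do
not apply. We will see that the revision is nevertheless an SPO.
\end{example}

We address three questions.

\emph{Which conflicts can Pareto composition tolerate?}
Theorem~\ref{th:ratio} gives a numerical condition under which the Pareto
revision of two SPOs is an SPO. It contains the preservation claim of
\cite[Theorem~1]{Ch07}. It also holds, whatever the conflicts, when the
\emph{discrepancies} of the two orders have product below $1$.
Theorem~\ref{th:converse} shows that this threshold is exact for each
individual revising order, if the original order may use one extra attribute.

\emph{When do simple necessary conditions suffice?}
For two interval orders, one of which is \emph{narrow}, $2$-compatibility is
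necessary and sufficient for $\otimes$ (Theorem~\ref{th:narrow}). For $\rhd$,
the interval order may be either of the two relations, and only cycles of
length at most four need to be excluded (Theorem~\ref{th:prior}).

\emph{How far can such theorems go?}
Total orders, weak orders, semiorders, interval orders and all SPOs are members
of an infinite family of \emph{Ferrers classes}. Theorem~\ref{th:tri} settles
the preservation problem for every pair of Ferrers classes and each of the
three operators. Its main ingredient is an encoding of arbitrary loopless
digraphs as Pareto compositions of a semiorder and an interval order.

Section~\ref{sec:basic} collects definitions. The preservation theorems are
proved in Section~\ref{sec:preserve} and the classification in
Section~\ref{sec:limits}. Section~\ref{sec:related} reviews related work, and
Section~\ref{sec:concl} summarizes the results and lists open problems.

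\section{Basic notions}\label{sec:basic}

\subsection{Preference relations}

A \emph{preference relation} is a binary relation $\succ$ on a finite or
infinite set $U$ of tuples. It is an SPO if it is irreflexive and transitive.
Tuples $x,y$ are \emph{indifferent}, written $x\sim y$, if $x\not\succ y$ and
$y\not\succ x$. Indifference under $\succ_0$ is written $\sim_0$.

For $m\ge n\ge1$, an SPO \emph{contains the pattern} $\pat mn$ if it has
disjoint chains of $m$ and $n$ tuples such that every tuple of one is
indifferent to every tuple of the other.

\begin{definition}
A \emph{Ferrers class} consists of all SPOs that contain no pattern from a
given, possibly empty, set of patterns (cf.\ \cite{GW14}).
\end{definition}

The familiar Ferrers classes are:
\begin{itemize}
\item \emph{total orders}: no $\pat11$;
\item \emph{weak orders} (WO): no $\pat21$; equivalently, $\not\succ$ is
transitive;
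\item \emph{interval orders} (IO): no $\pat22$;
\item \emph{semitransitive orders} (ST): no $\pat31$;
\item \emph{semiorders} (SO): neither $\pat22$ nor $\pat31$.
\end{itemize}
An irreflexive relation is an IO iff it satisfies the \emph{IO condition}
\[x\succ y\wedge z\succ w\ \Rightarrow\ x\succ w\vee z\succ y.\]
Equivalently, the sets $\{y:x\succ y\}$ are linearly ordered by inclusion, and
the same can be said of the sets $\{x:x\succ y\}$ \cite{Fi85}.

When we discuss complexity, preference relations are given by quantifier-free
\emph{ERO formulas}, as in \cite{Ch07}. Each attribute ranges over the rationals
or over an infinite set of uninterpreted constants. A formula is a Boolean
combination of comparisons among attribute values and constants, using $=$ in
both domains and $<$ in the rationals.

\subsection{Revisions and conflicts}

From now on $\succ$ and $\succ_0$ are SPOs on the same set. A pair $x\succ y$
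is \emph{unopposed} if $y\not\succ_0x$, and a pair $x\succ_0y$ is unopposed if
$y\not\succ x$. The \emph{prioritized composition} $\prior$ consists of all
$\succ_0$-pairs and the unopposed $\succ$-pairs. The \emph{Pareto composition}
$\pareto$ consists of the unopposed pairs of both relations.

There are three kinds of conflicts \cite{Ch07}.
\begin{itemize}
\item A \emph{$0$-conflict} is a pair $x\succ_0y$ with $y\succ x$.
\item A \emph{$1$-conflict} is a pair $x\succ_0y$ with a path of at least two
unopposed $\succ$-pairs from $y$ to $x$.
\item A \emph{$2$-conflict} is a pair $(x,y)$ with a path of at least two
unopposed $\succ_0$-pairs from $x$ to $y$ and a path of at least two unopposed
$\succ$-pairs from $y$ to $x$.\footnote{In the defining formula in the arXiv
version of \cite{Ch07}, the last step of the first path is printed as $\succ$.
We follow the accompanying figure, which has $\succ_0$.}
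\end{itemize}
The relations are \emph{$i$-compatible} if they have no $i$-conflict. We use
the following facts.

\begin{proposition}[{\cite[Lemma~1, Theorem~3, Proposition~1]{Ch07}}]
\label{prop:known}
(a) The three compositions of $0$-compatible relations coincide.
(b) If $\succ_0$ is a WO and $\succ$ an SPO, then $\prior$ is an SPO.
(c) Deciding whether a quantifier-free ERO formula is satisfiable is in NP.
\end{proposition}

We write $\to$ for the composition under discussion and call its pairs
\emph{edges}. A \emph{path} has at least one edge and may repeat tuples. A
\emph{cycle} is a path that ends where it starts. Thus $\TC(\to)$ is an SPO iff
$\to$ has no cycle. Like the proofs in \cite{Ch07}, ours examine a shortest
cycle.

\begin{lemma}\label{lem:chord}
Let $C$ be a shortest cycle of $\to$ or, if there is no cycle, a shortest path
between two given tuples. Then $C$ passes through no tuple twice, and every
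edge $x\to y$ between tuples of $C$ is an edge of $C$.
\end{lemma}
\begin{proof}
On a cycle, a repetition or an additional edge gives a shorter cycle. On a
path, it gives a cycle or a shorter path.
\end{proof}

For Pareto composition it follows that if $x,y$ lie on $C$ and $(x,y)$ is not
an edge of $C$, then
\begin{equation}\label{eq:chord}
x\succ y\ \Rightarrow\ y\succ_0x
\qquad\text{and}\qquad
x\succ_0y\ \Rightarrow\ y\succ x.
\end{equation}

\subsection{Circuits and discrepancy}

\begin{definition}
A \emph{circuit} of an SPO $\succ$ is a sequence $x_0,x_1,\dots,x_n=x_0$,
$n\ge1$, such that $x_{i+1}\not\succ x_i$ for all $i$. Repetitions are allowed
and indices are read modulo $n$. The step $(x_i,x_{i+1})$ is \emph{strict} if
$x_i\succ x_{i+1}$ and \emph{neutral} if $x_i\sim x_{i+1}$. A circuit with $a$
strict and $b$ neutral steps has \emph{ratio} $a/b$. The \emph{discrepancy}
$\delta(\succ)$ is the supremum of the ratios of all circuits.
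\end{definition}

Every circuit has a neutral step, so its ratio is finite. Circuits are
essentially the \emph{forcing cycles} of \cite{GT98}, and on a finite set
$\delta$ is the \emph{fractional weak discrepancy} of \cite{SST07}. The facts in
the next lemma belong to that theory (see \cite{SST06,SST07}); we include the
short proofs.

\begin{lemma}\label{lem:ratio}
Let $\succ$ be an SPO.
\begin{enumerate}
\item[(a)] Let $f$ be a real function such that $f(x)-f(y)\ge p>0$ whenever
$x\succ y$, and $|f(x)-f(y)|\le q$ whenever $x\sim y$. Then
$\delta(\succ)\le q/p$.
\item[(b)] A circuit without two consecutive strict steps has ratio at most
$1$, and less than $1$ if $\succ$ is an IO.
\item[(c)] Every circuit has ratio $0$ if $\succ$ is a WO, less than $1$ if
$\succ$ is an SO, and at most $1$ if $\succ$ is an ST.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Summing $f(x_i)-f(x_{i+1})$ around a circuit gives $0\ge ap-bq$.

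(b) Clearly $a\le b$, with equality only if the steps alternate, say
$x_0\succ x_1\sim x_2\succ\dots\succ x_{n-1}\sim x_0$. In an IO,
$x\succ y\sim z\succ w$ implies $x\succ w$. By induction
$x_0\succ x_{n-1}$, a contradiction.

(c) In a WO, transitivity of $\not\succ$ along the rest of the circuit gives
$x_i\not\succ x_{i+1}$ for each $i$. Now let $\succ$ be an ST. A circuit with
two consecutive strict steps has a segment $x\succ y\succ z\sim w$. The tuple
$w$ dominates none of $x,y,z$ and cannot be indifferent to all three, so
$x\succ w$. Replacing the segment by this step shortens the circuit and
preserves $a-b$. Repeat this as long as possible and apply (b).
\end{proof}

\section{Query modification}\label{sec:preserve}

A query is modified by replacing $\succ$ with $\TC(\comp)$. In this section we
give conditions under which the new relation is an SPO.

\subsection{Pareto composition}

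\begin{definition}
A circuit of one of the relations $\succ,\succ_0$ is \emph{contested} if,
whenever $(x_i,x_{i+1})$ and $(x_{i+1},x_{i+2})$ are both strict, the other
relation prefers $x_{i+2}$ to $x_i$.
\end{definition}

\begin{theorem}\label{th:ratio}
Let $\succ$ and $\succ_0$ be SPOs. Suppose that $\rho\rho_0<1$ whenever $\rho$
is the ratio of a contested circuit of $\succ$ and $\rho_0$ is the ratio of a
contested circuit of $\succ_0$. Then $\TC(\pareto)$ is an SPO.
\end{theorem}
\begin{proof}
Otherwise let $C$ be a shortest cycle of $\pareto$, with $n$ edges. Neither
relation reverses an edge of $C$, so $C$ is a circuit of both. If
$x_i\succ x_{i+1}\succ x_{i+2}$ on $C$, then $x_i\succ x_{i+2}$, and
\eqref{eq:chord} gives $x_{i+2}\succ_0x_i$. The same holds with the relations
exchanged, so both circuits are contested.

Let $a$ and $a_0$ count the steps of $C$ that are strict for $\succ$ and for
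$\succ_0$. Every step is strict for at least one of them, so $a\ge n-a_0$ and
$a_0\ge n-a$. Hence
\[\rho\rho_0=\frac{a}{n-a}\cdot\frac{a_0}{n-a_0}\ge1,\]
contrary to the assumption.
\end{proof}

The hypothesis can hold because there are few conflicts, so that few circuits
are contested, or because all circuits have small ratio.

\begin{corollary}\label{cor:ratio}
For SPOs $\succ$ and $\succ_0$, the relation $\TC(\pareto)$ is an SPO in each
of the following cases:
\begin{enumerate}
\item[(a)] one relation is an IO, and in neither relation does any tuple lie
strictly between the two members of a $0$-conflict;
\item[(b)] one relation is a WO;
\item[(c)] one relation is an SO and the other has discrepancy at most $1$, as
every ST does;
\item[(d)] both discrepancies are finite and
$\delta(\succ)\,\delta(\succ_0)<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), a contested circuit cannot have two consecutive strict steps, so
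Lemma~\ref{lem:ratio}(b) applies. Cases (b) and (c) follow from
Lemma~\ref{lem:ratio}(c), and (d) is immediate.
\end{proof}

When there are no $0$-conflicts, case (a) and Proposition~\ref{prop:known}(a)
give the preservation claim of \cite[Theorem~1]{Ch07} for all three operators.
Cases (c) and (d) assume no compatibility at all.

\begin{example}
Take $k=2$ in Example~\ref{ex:car}. Lemma~\ref{lem:ratio}(a), with $f$ the
year, gives $\delta(\succ)\le1$. Since $\succ_0$ is a semiorder, the revision
is an SPO by Corollary~\ref{cor:ratio}(c).
\end{example}

We now show that the threshold cannot be raised for any revising order. Call
$\beta$ \emph{admissible} if $1\le\beta<\infty$ or $\beta=r/(r+1)$ for an
integer $r\ge0$. Finite SPOs have no other discrepancies \cite{SST06}, so these
are the only bounds worth considering.

\begin{theorem}\label{th:converse}
Let $\succ_0$ be an SPO on $U$, extended to $U\times\mathbb N$ by ignoring the
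second component, and let $\beta$ be admissible. The following are equivalent:
\begin{enumerate}
\item[(i)] $\beta\rho_0<1$ for the ratio $\rho_0$ of every circuit of $\succ_0$
on $U$;
\item[(ii)] $\TC(\pareto)$ is an SPO for every SPO $\succ$ on
$U\times\mathbb N$ with $\delta(\succ)\le\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
A circuit of the extension projects to a circuit on $U$ with the same ratio.
So (i) implies (ii) by Theorem~\ref{th:ratio}.

Suppose (i) fails. Take a circuit $x_0,\dots,x_n=x_0$ with $a$ strict and $b$
neutral steps, where $a\beta\ge b$. By traversing it twice we may assume
$a\ge2$. The tuples $y_i=(x_i,i)$, $0\le i<n$, are distinct and form a circuit
with the same strict and neutral steps. We define $\succ$ from a function $f$
that is $0$ outside this circuit.

If $\beta=r/(r+1)$, then $b(r+1)\le ar$. So there is an integer-valued $f$ that
falls by $r+1$ at each neutral step and rises by between $0$ and $r$ at each
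strict step. Put $x\succ y$ iff $f(x)-f(y)\ge r+1$. This relation reverses no
strict step.

If $\beta\ge1$, let $f$ fall by $1$ at each neutral step and rise by
$b/a\le\beta$ at each strict step. Let $\succ$ be the transitive closure of the
neutral steps together with all pairs $(x,y)$ with $f(x)-f(y)>\beta$. Each
generating pair lowers $f$ by at least $1$, so $\succ$ is an SPO. Suppose
$y_{i+1}\succ y_i$ for a strict step $(y_i,y_{i+1})$. A witnessing path lowers
$f$ by at most $\beta$, so it uses only neutral steps. It therefore follows the
circuit from $y_{i+1}$ around to $y_i$, which is impossible because $a\ge2$.

In both cases $\delta(\succ)\le\beta$ by Lemma~\ref{lem:ratio}(a). The neutral
steps are unopposed $\succ$-pairs and the strict steps are unopposed
$\succ_0$-pairs. Thus $\pareto$ has a cycle and (ii) fails.
\end{proof}

\subsection{Narrow interval orders}

Two tuples are \emph{equivalent} in an SPO if they dominate the same tuples and
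are dominated by the same tuples. An IO is \emph{narrow} if among any three
pairwise indifferent tuples two are equivalent. Weak orders are narrow. So is
the order $g(x)\ge g(y)+2$ for an integer grade $g$, which describes a user who
disregards a difference of one grade.

\begin{theorem}\label{th:narrow}
Let $\succ$ and $\succ_0$ be IOs, at least one of them narrow. Then
$\TC(\pareto)$ is an SPO iff $\succ$ and $\succ_0$ are $2$-compatible.
\end{theorem}
\begin{proof}
A $2$-conflict gives a cycle. For the converse, assume by symmetry that
$\succ_0$ is narrow, and let $C$ be a shortest cycle. Call an edge $(c,d)$ of
$C$ \emph{neutral} if $c\sim_0d$. Neutral edges are $\succ$-pairs, the other
edges are $\succ_0$-pairs, and both kinds occur. A \emph{run} is a maximal
sequence of consecutive neutral edges.

If there is only one run, $C$ consists of a path of unopposed $\succ$-pairs and
a path of unopposed $\succ_0$-pairs. Neither is a single edge, since by
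transitivity the other path would oppose it. So we have a $2$-conflict. It
remains to rule out two or more runs.

\emph{Step 1: ordering the neutral edges.}
For neutral edges put $(c,d)<(c',d')$ iff $d'\succ_0c$. This relation is
irreflexive. It is transitive, because $d''\succ_0c'$, $d'\succ_0c$ and
$d'\not\succ_0c'$ give $d''\succ_0c$ by the IO condition. For distinct neutral
edges, the IO condition for $\succ$ gives $c\succ d'$ or $c'\succ d$. Neither
pair is an edge of $C$, so by \eqref{eq:chord} $d'\succ_0c$ or $d\succ_0c'$.
Thus $<$ is a total order. For consecutive neutral edges $(x,y)$ and $(y,z)$ we
have $x\succ z$, so $z\succ_0x$ by \eqref{eq:chord}. Hence each run is
increasing.

\emph{Step 2: each run is an interval of $<$.}
Otherwise there are neutral edges $(x,y)<(c,d)<(y,z)$, that is, $d\succ_0x$ and
$z\succ_0c$. Recall that $x\sim_0y\sim_0z$ and $c\sim_0d$. By transitivity and
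the IO condition,
\[\begin{array}{ll}
y\succ_0d\ \Rightarrow\ y\succ_0x,\qquad&
d\succ_0y\ \Rightarrow\ d\succ_0c\vee z\succ_0y,\\
c\succ_0y\ \Rightarrow\ z\succ_0y,&
y\succ_0c\ \Rightarrow\ y\succ_0x\vee d\succ_0c.
\end{array}\]
All four conclusions are false, so $c,d,y$ are pairwise indifferent in
$\succ_0$. The tuple $x$ distinguishes $d$ from $y$, and $z$ distinguishes $c$
from $y$. By narrowness, $c$ and $d$ are equivalent in $\succ_0$.

Let $w$ precede $c$ on $C$. If $(w,c)$ is neutral, Step~1 gives $d\succ_0w$,
while $c\sim_0w$; this contradicts the equivalence. If $w\succ_0c$, then
$w\succ_0d$, so $d\succ w$ by \eqref{eq:chord}. Then $c\succ d\succ w$, which
contradicts $w\to c$.

\emph{Step 3: each run lies above the next.}
Suppose there are at least two runs. Let $(c,u)$ be the last edge of a run and
$(v,d)$ the first edge of the next. Then $u\succ_0v$ by transitivity. If
$d\succ_0c$, the IO condition would give $d\succ_0v$ or $u\succ_0c$, and both
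are false. So $(v,d)<(c,u)$. By Step~2, the whole next run lies below the
current one. This cannot hold all the way around $C$.
\end{proof}

Compatibility cannot be dropped. On four tuples, the chains
$a\succ_0b\succ_0c$ and $c\succ d\succ a$ define narrow IOs with a
$2$-conflict. Nor can a tolerance of one grade be replaced by two.

\begin{example}\label{ex:two}
Take the tuples $0,1,\dots,10,3',4',6',7'$, where $i$ and $i'$ have grade $i$.
Let $x\succ_0y$ iff $g(x)\ge g(y)+3$, and consider the cyclic sequence
\[0,\,2,\,4,\,6,\,8,\,10,\,7',\,4',\,1,\,3,\,5,\,7,\,9,\,6',\,3',\,0.\]
Put $x\succ y$ if $(x,y)$ is an ascending step of the sequence, or if
$y\succ_0x$ and $(y,x)$ is not a step. Every set $\{x:x\succ y\}$ is a prefix
of the list $0,1,2,3,3',4,4',5,6,7,6',8$, so $\succ$ is an IO. The edges of
$\pareto$ are exactly the fifteen steps. They form a cycle with two ascending
runs, and there is no $2$-conflict.
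\end{example}

\subsection{Prioritized composition}

In \cite[Theorem~2]{Ch07} the interval order must be the revising relation.
The next theorem allows it to be either one.

\begin{theorem}\label{th:prior}
Let $\succ$ and $\succ_0$ be SPOs, at least one of them an IO. Then
$\TC(\prior)$ is an SPO iff $\prior$ has no cycle of length at most $4$. In
that case every pair of $\TC(\prior)$ is joined by a path of length at most $5$
in $\prior$.
\end{theorem}
\begin{proof}
Necessity is clear. Assume that there is no cycle of length at most $4$, and
let $B$ be the set of unopposed $\succ$-pairs. If $(x,y),(y,z)\in B$, then
$x\succ z$, and $z\succ_0x$ would close a cycle of length $3$. So $B$ is
transitive. Let $C$ be as in Lemma~\ref{lem:chord}. No two consecutive edges of
$C$ lie in the same one of the transitive relations $\succ_0$ and $B$, so the
edges alternate between them.

Suppose $\succ_0$ is an IO. Consecutive edges $x\succ_0y$, $(y,z)\in B$,
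$z\succ_0w$ would give $x\succ_0w$ and $w\ne y$, because $z\not\succ_0y$. This
contradicts Lemma~\ref{lem:chord}. Hence $C$ has at most three edges.

Suppose $\succ$ is an IO, and let $(c_1,d_1),\dots,(c_k,d_k)$ be the $B$-edges
of $C$. The sets $\{y:c_i\succ y\}$ are nested, so if $k\ge1$, some $c_i$
satisfies $c_i\succ d_j$ for all $j$. For each $j$, either $c_i\to d_j$, or
$d_j\succ_0c_i$ and hence $d_j\to c_i$. By Lemma~\ref{lem:chord}, each of the
distinct tuples $d_j$ is a neighbor of $c_i$ on $C$. Thus $k\le2$.

In both cases $C$ has at most four edges if it is a cycle, and at most five if
it is a path. The first possibility was excluded, which proves both claims.
\end{proof}

Cycles of length $4$ do have to be checked. The SPO
${\succ_0}=\{(a,b),(c,d)\}$ and the WO ${\succ}=\{b,d\}\times\{a,c\}$ are
$1$-compatible, yet $a\to b\to c\to d\to a$.

\section{Limits of preservation}\label{sec:limits}

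\subsection{Encoding digraphs}

In this subsection $\to$ is $\pareto$, and $G=(V,E)$ is a digraph without loops
on $V=\{0,\dots,d-1\}$, $d\ge4$. A \emph{turn} of a cycle of $\to$ is a place
where a $\succ_0$-edge is followed by a $\succ$-edge.

\begin{definition}
Two SPOs on a finite set \emph{encode} $G$ if
\begin{enumerate}
\item no edge of $\to$ belongs to both of them;
\item $\to$ has a cycle whenever $G$ has one; and
\item whenever $\to$ has a cycle with $k$ turns, $G$ has a cycle of length at
most $k$.
\end{enumerate}
\end{definition}

For such a pair, $\TC(\pareto)$ is an SPO iff $G$ is acyclic. The pair is also
$2$-compatible, since a $2$-conflict gives a cycle with one turn and $G$ has no
loops.

\begin{theorem}\label{th:encode}
Every loopless digraph $G$ on $d\ge4$ vertices is encoded by each of the
following:
\begin{enumerate}
\item[(a)] two $0$-compatible SPOs without three-element chains;
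\item[(b)] two SPOs with $\delta(\succ_0)\le r/(r+1)$ and
$\delta(\succ)\le(r+1)/r$, for any given integer $r\ge1$;
\item[(c)] a semiorder $\succ_0$ and an interval order $\succ$ without
$\pat41$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) On $V\times\{0,1\}$ put $(v,0)\succ_0(v,1)$ for $v\in V$, and
$(v,1)\succ(w,0)$ for $(v,w)\in E$. There is no $0$-conflict because $G$ has no
loops. The composition is $G$ with each vertex split into an edge, and each
edge of $G$ begins at a turn.

\medskip
(b) The tuples are the pairs $(v,i)$ with $v\in V$ and \emph{level}
$0\le i\le2r$. Put $(v,i)\succ_0(w,j)$ iff $i-j\ge r+1$. Let $H$ be the digraph
with edges
\[\begin{array}{ll}
\text{from $(v,i)$ to $(v,i+r)$}&\text{for $0\le i\le r$},\\
\text{from $(v,i)$ to $(v,i-r-1)$}&\text{for $r<i<2r$},\\
\text{from $(v,2r)$ to $(w,r-1)$}&\text{for $(v,w)\in E$}.
\end{array}\]
Put $x\succ y$ if $(x,y)$ is an edge of the first kind, or if $y\succ_0x$ and
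$(y,x)\notin H$.

Every $\succ$-pair raises the level by at least $r$, and by exactly $r$ only if
it is an edge of the first kind. So the only two-step chains are
$(v,0)\succ(v,r)\succ(v,2r)$. As $G$ has no loops, $(v,0)\succ(v,2r)$, and so
$\succ$ is an SPO. Tuples whose levels differ by more than $r+1$ are comparable
under $\succ$. Lemma~\ref{lem:ratio}(a), applied to the level and to its
negative, gives both bounds on $\delta$.

By construction $\pareto=H$, and no pair belongs to both orders. Each edge adds
$r$ to the level modulo $2r+1$, and $\gcd(r,2r+1)=1$. Thus $H$ is $G$ with each
vertex $v$ replaced by a path from $(v,r-1)$ to $(v,2r)$. Each edge of $G$ ends
at a turn.

\medskip
(c) Let $N=d(d+1)$. The tuples are $a_j$ and $b_j$ for $0\le j<2N+d$. We assign
two closed intervals $I_0(x)$ and $I(x)$ to each tuple and put
\[\begin{array}{lcl}
y\succ_0x&\text{iff}&\text{$I_0(x)$ lies entirely to the left of $I_0(y)$},\\
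x\succ y&\text{iff}&\text{$I(x)$ lies entirely to the left of $I(y)$}.
\end{array}\]
The two systems of intervals will be nearly the same, so that most pairs cancel
in the composition.

\emph{The intervals.}
Call $\{4j,4j+1,4j+2,4j+3\}$ \emph{junction $j$}. It is an \emph{exit} if
$j=2N+v$ with $v\in V$. It is an \emph{entry} if $N\le j<2N$ and
$(j\bmod(d+1),\,j\bmod d)\in E$. Otherwise it is \emph{plain}.

In both systems, the interval of $a_j$ runs from junction $j$ to junction
$j+d+1$, and that of $b_j$ from junction $j$ to junction $j+d$. So junction $j$
holds the left endpoints of $a=a_j$ and $b=b_j$ and the right endpoints of
$a'=a_{j-d-1}$ and $b'=b_{j-d}$, as far as these tuples exist. The endpoints
are placed as follows. The last column lists the pairs in which the primed
interval ends before the unprimed one starts.
\begin{center}
\begin{tabular}{|l|cccc|l|}\hline
&$4j$&$4j+1$&$4j+2$&$4j+3$&separated pairs\\\hline
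$I_0$, every junction&$a'$&$b$&$b'$&$a$&$a'a,\ a'b,\ b'a$\\\hline
$I$, plain&$b'$&$a$&$a'$&$b$&$b'b,\ a'b,\ b'a$\\
$I$, exit&$b'$&$a$&$b$&$a'$&$b'b,\ b'a$\\
$I$, entry&$a$&$b'$&$a'$&$b$&$b'b,\ a'b$\\\hline
\end{tabular}
\end{center}

\emph{The orders.}
Both relations are defined by intervals and hence are IOs. All intervals
$I_0(x)$ have length $4d+1$. An interval that meets three disjoint intervals
properly contains the middle one, so $\succ_0$ has no $\pat31$ and is an SO.
The lengths of the intervals $I(x)$ lie between $4d-3$ and $4d+7$. An interval
that meets four disjoint intervals contains the middle two, and
$2(4d-3)>4d+7$. So $\succ$ has no $\pat41$. Finally, $\succ_0$-pairs decrease
the index and $\succ$-pairs increase it, so no pair belongs to both.

\emph{The edges.}
If $x$ is left of $y$ in $I$ but not in $I_0$, we get the edge $x\to y$. If $x$
is left of $y$ in $I_0$ but not in $I$, we get $y\to x$. There are no other
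edges. The two systems can disagree on this only if $x$ ends in the junction
where $y$ starts. By the table, the edges are exactly
\[\begin{array}{lll}
b_{j-d}\to b_j&\text{at every junction}&\text{(a $\succ$-edge)},\\
a_j\to a_{j-d-1}&\text{at every junction}&\text{(a $\succ_0$-edge)},\\
b_j\to a_{j-d-1}&\text{at every exit}&\text{(a $\succ_0$-edge)},\\
a_j\to b_{j-d}&\text{at every entry}&\text{(a $\succ_0$-edge)},
\end{array}\]
whenever both tuples exist. Edges of the first two kinds arrange the tuples
into disjoint paths: the ascending paths $B_v=\{b_j:j\equiv v\pmod d\}$ and the
descending paths $A_v=\{a_j:j\equiv v\pmod{d+1}\}$.

The exit $2N+v$ leads from the last tuple of $B_v$ to $a_{2N+v-d-1}\in A_v$,
from which every $a_j\in A_v$ with $j<2N$ can be reached. By the Chinese
remainder theorem, an entry leads from $A_v$ to $B_w$ iff $(v,w)\in E$. Hence
every cycle of $G$ yields a cycle of $\to$.

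Conversely, a cycle of $\to$ cannot stay within one of the paths. It therefore
visits them in an order $B_{v_1},A_{v_1},B_{v_2},A_{v_2},\dots$, where
$v_1,v_2,\dots$ is a cycle of $G$ with one edge for each use of an entry. Each
entry edge ends at a turn, because its head $b_{j-d}$ has index below $2N$ and
can be left only by a $\succ$-edge. So the pair encodes $G$.
\end{proof}

Taking $G$ to be a directed cycle of length $d$ in (c), we obtain a composition
that has cycles, all of them with at least $d$ turns. The intervals of $\succ$
then have equal length up to a factor $(4d+7)/(4d-3)$, which tends to $1$. With
exactly equal lengths, Corollary~\ref{cor:ratio}(c) would exclude all cycles.

The \emph{preservation problem} for an operator $\theta$ and two classes of
SPOs is the following. The input is a schema and two quantifier-free ERO
formulas, which are promised to define relations $\succ_0$ and $\succ$ in the
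respective classes. The question is whether $\TC(\comp)$ is an SPO.

\begin{lemma}\label{lem:hard}
Fix one of the constructions in Theorem~\ref{th:encode}, with $r$ fixed in
case (b).
\begin{enumerate}
\item[(a)] No first-order sentence over $\succ_0,\succ$ holds in exactly those
constructed pairs whose Pareto composition is acyclic.
\item[(b)] Deciding acyclicity of the Pareto composition is PSPACE-hard for
quantifier-free ERO formulas that define a constructed pair, with all remaining
tuples forming an antichain below it in both orders.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For bits $z_1,\dots,z_n$, let $G$ have the vertices $(i,c)$ with
$0\le i\le n$ and $c\in\{0,1\}$. Its edges go from $(i-1,c)$ to
$(i,c\oplus z_i)$ and from $(n,1)$ to $(0,0)$. It has a cycle iff $\sum z_i$ is
odd. In each construction the set of tuples depends only on $d$ and has
polynomial size, and each comparison depends on at most one potential edge of
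$G$. A first-order sentence would thus give unbounded fan-in circuits of
constant depth and polynomial size for parity. No such circuits exist
\cite{FSS84}.

(b) Take a deterministic polynomial-space machine and an input on which it
makes at least one move. Let the vertices of $G$ be the $n$-bit strings
consisting of a configuration field and a counter wide enough for the whole
computation, so that $d=2^n$. Each move of the machine gives an edge that
increments the counter, without overflow. Each accepting configuration with a
nonzero counter has an edge to the initial configuration with counter zero.
Then $G$ has no loops, it has a cycle iff the input is accepted, and $E$ is
defined by a propositional formula computable in polynomial time.

The constructed tuples have codes of $O(n)$ bits. Both orders are defined from
$E$ by a bounded number of additions, subtractions, shifts, comparisons and
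case distinctions. This includes the residues in construction (c): if
$j=sd+i<2N$ with $0\le i<d$, then $j\bmod d=i$ and
$j\bmod(d+1)=i-s+t(d+1)$ for some $t\in\{0,1,2\}$. Each output bit of these
operations has a polynomial-size formula, and boundedly many substitutions keep
the size polynomial. Represent each bit by a rational attribute with value $0$
or $1$, and place the tuples that are not codes below all codes. This gives the
required formulas in polynomial time.
\end{proof}

The added antichain creates no cycle and no conflict. It creates no pattern
other than $\pat11$, because the indifference graph of a pattern is connected.
It does not change the discrepancy, because a circuit that enters it cannot
leave.

\subsection{Classification}

\begin{lemma}\label{lem:shape}
Let $\mathcal C$ be a Ferrers class.
\begin{enumerate}
\item[(a)] If $\mathcal C\not\subseteq\mathrm{WO}$, it contains every
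semiorder.
\item[(b)] If $\mathcal C\not\subseteq\mathrm{IO}$, it contains every SPO
without three-element chains.
\item[(c)] If $\mathcal C\not\subseteq\mathrm{ST}$, it contains every IO
without $\pat41$.
\end{enumerate}
\end{lemma}
\begin{proof}
In all three cases neither $\pat11$ nor $\pat21$ is forbidden. Each remaining
pattern contains $\pat22$ or $\pat31$, which gives (a). Each remaining pattern
except $\pat22$ has a three-element chain, which gives (b). Each remaining
pattern except $\pat31$ contains $\pat22$ or $\pat41$, which gives (c).
\end{proof}

\begin{definition}
Let $\theta\in\{\cup,\rhd,\otimes\}$ and let $\mathcal C_0,\mathcal C$ be
Ferrers classes. The triple $(\theta,\mathcal C_0,\mathcal C)$ is
\begin{itemize}
\item \emph{safe} if $\theta=\rhd$ and $\mathcal C_0\subseteq\mathrm{WO}$; or
$\theta=\otimes$ and one class is contained in WO; or $\theta=\otimes$, one
class is contained in SO and the other in ST;
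\item \emph{local} if it is not safe, $\theta\in\{\cup,\rhd\}$, and one class
is contained in IO;
\item \emph{hard} otherwise.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:tri}
Let $\succ_0$ and $\succ$ range over Ferrers classes $\mathcal C_0$ and
$\mathcal C$, and let $\theta\in\{\cup,\rhd,\otimes\}$.
\begin{enumerate}
\item If the triple is safe, $\TC(\comp)$ is always an SPO.
\item If it is local, $\TC(\comp)$ is an SPO iff $\comp$ has no cycle of length
at most $4$. The preservation problem is coNP-complete.
\item If it is hard, no first-order sentence over $\succ_0,\succ$ expresses
that $\TC(\comp)$ is an SPO, even on finite $2$-compatible pairs. The
preservation problem is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) This follows from Proposition~\ref{prop:known}(b) and
Corollary~\ref{cor:ratio}(b,c).

\medskip
(2) For $\rhd$ the equivalence is Theorem~\ref{th:prior}. For $\cup$, the
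absence of cycles of length $2$ is $0$-compatibility, so
Corollary~\ref{cor:ratio}(a) and Proposition~\ref{prop:known}(a) apply.
Membership in coNP follows from Proposition~\ref{prop:known}(c).

For hardness, take a propositional formula $\varphi$ in $n$ variables and read
its $i$-th variable as $x_i=1$. Let $\succ$ be the lexicographic order $>$ on
the tuples $(\bar x,y)\in\mathbb Q^{n+1}$. Let $\succ_0$ agree with $\succ$,
except within the blocks $\{\bar x\}\times\mathbb Q$ for which $\varphi(\bar x)$
holds. For $\cup$, reverse the order within each such block. Both relations are
then total orders, which belong to every Ferrers class. For $\rhd$, let
$(\bar x,0)\succ_0(\bar x,2)$ be the only pair within each such block. Then
$\succ_0$ is a semiorder, which belongs to $\mathcal C_0$ by
Lemma~\ref{lem:shape}(a). In both cases a satisfying $\bar x$ gives the cycle
$(\bar x,2)\to(\bar x,1)\to(\bar x,0)\to(\bar x,2)$. If $\varphi$ is
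unsatisfiable, the two orders coincide and there is no cycle.

\medskip
(3) We first choose a construction from Theorem~\ref{th:encode} whose orders
lie in the given classes. If $\theta\ne\otimes$, neither class is contained in
IO. By Lemma~\ref{lem:shape}(b) we can use construction (a), for which the
three compositions coincide.

Let $\theta=\otimes$, which is symmetric. Neither class is contained in WO, so
both contain all semiorders. If one of them is not contained in ST, use
construction (c), by Lemma~\ref{lem:shape}(c). Otherwise both are contained in
ST. As the triple is not safe, neither is contained in
$\mathrm{SO}=\mathrm{ST}\cap\mathrm{IO}$. Hence neither is contained in IO, and
construction (a) applies again.

In no case is $\pat11$ forbidden, so adding an antichain at the bottom keeps
the orders in their classes. Lemma~\ref{lem:hard} now gives inexpressibility
and PSPACE-hardness.

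For membership in PSPACE, let the \emph{type} of a sequence of tuples be the
set of atomic comparisons that hold among its components and the constants of
the input. Types of pairs and triples have polynomial size, their consistency
can be checked in polynomial time, and they determine $\to$. The rationals are
dense and have no endpoints, and the other domain is infinite. So if $(x,y)$
and $(x',y')$ have the same type, then for every $z$ there is a $z'$ such that
$(x,y,z)$ and $(x',y',z')$ have the same type.

A nondeterministic machine can therefore follow a path from $x$ while storing
only the type of $(x,y)$, where $y$ is the current tuple. It starts by guessing
a type of $(x,x)$. At each step it guesses a consistent type of $(x,y,z)$ that
extends the stored one and has $y\to z$, and it retains the type of $(x,z)$. It
accepts if this type has $x=z$. The machine accepts iff there is a cycle. By
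Savitch's theorem the problem is in PSPACE.
\end{proof}

On the scale of discrepancies, Pareto composition passes directly from the
first case to the third.

\begin{corollary}\label{cor:threshold}
Let $\alpha,\beta$ be admissible, and consider Pareto composition of SPOs with
$\delta(\succ_0)\le\alpha$ and $\delta(\succ)\le\beta$. If $\alpha\beta<1$, the
revision is always an SPO. If $\alpha\beta\ge1$, the conclusions of
Theorem~\ref{th:tri}(3) hold.
\end{corollary}
\begin{proof}
The first claim is Corollary~\ref{cor:ratio}(d). If $\alpha,\beta\ge1$, use
Theorem~\ref{th:encode}(a), whose orders have discrepancy at most $1$ by
Lemma~\ref{lem:ratio}(b). Otherwise $\alpha\beta\ge1$ means that one bound is
$r/(r+1)$ with $r\ge1$ and the other is at least $(r+1)/r$, so we can use
Theorem~\ref{th:encode}(b). Now apply Lemma~\ref{lem:hard} and the
polynomial-space algorithm above.
\end{proof}

\section{Related work}\label{sec:related}

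\subsection{Preference change}

The framework, the three kinds of conflicts and the use of shortest cycles come
from Chomicki \cite{Ch07}, which is the closest earlier work. Since
$\pareto\subseteq\prior$, cases (a) and (b) of Corollary~\ref{cor:ratio} also
follow from his Theorems~2 and~3, whereas cases (c) and (d) do not. His
Theorems~1 and~4 additionally show that the transitive closure is redundant in
certain cases involving weak orders, a question we do not take up. In
Theorem~\ref{th:tri}, the positive results for union, and for prioritized
composition with a revising IO, are essentially his.

Chomicki remarked that even two interval orders seem too weak an assumption to
control the cycles of a Pareto composition. Theorem~\ref{th:encode}(c) confirms
this, even when one of them is a semiorder, while Theorem~\ref{th:narrow} gives
a class on which $2$-compatibility does suffice. Later work on preference change
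treats other operations, such as contraction \cite{MC11} and revision governed
by postulates \cite{HW21}.

\subsection{Composition of orders}

Closure properties of composition operators in preference queries are studied
in \cite{Ch03,Kie02}, and lexicographic compositions in decision theory in
\cite{PV92,HT09}. Rubinstein \cite{Ru88} showed that a choice procedure based
on similarity relations for two attributes is consistent with a utility
function. This is in essence the two-semiorder case of
Corollary~\ref{cor:ratio}(c), which we do not claim as new. Vil\`a \cite{Vi98}
showed that intransitivities arise with three or more attributes.

Forcing cycles and fractional weak discrepancy were developed as measures of
how far a single order is from a weak order \cite{GT98,SST06,SST07}. Similar
mixed cycles appear in Fishburn's study of interval lengths \cite{Fi85}. We are
not aware of an earlier use of this invariant for the composition of two
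orders.

\subsection{Complexity}

Passing from a graph problem to its succinct version is a standard source of
PSPACE-hardness \cite{PY86}, and consistency of general CP-nets is known to be
PSPACE-complete \cite{GLTW08}. Construction (a) of Theorem~\ref{th:encode} is
the usual splitting of vertices. What constructions (b) and (c) add is that
hardness begins as soon as one leaves the safe classes.

\section{Conclusions and future work}\label{sec:concl}

We have extended the preservation theorem of \cite{Ch07} to Pareto revisions
with conflicts, found the exact threshold in terms of discrepancy, and
classified the three revision operators over all pairs of Ferrers classes.
Table~\ref{tab:summary} shows the outcome for the familiar classes. Union is
local when at least one class is WO, SO or IO, and hard otherwise.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|ccccc|}\hline
$\otimes$&WO&SO&ST&IO&SPO\\\hline
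WO&safe&safe&safe&safe&safe\\
SO&safe&safe&safe&hard&hard\\
ST&safe&safe&hard&hard&hard\\
IO&safe&hard&hard&hard&hard\\
SPO&safe&hard&hard&hard&hard\\\hline
\end{tabular}\quad
\begin{tabular}{|l|ccccc|}\hline
$\rhd$&WO&SO&ST&IO&SPO\\\hline
WO&safe&safe&safe&safe&safe\\
SO&local&local&local&local&local\\
ST&local&local&hard&local&hard\\
IO&local&local&local&local&local\\
SPO&local&local&hard&local&hard\\\hline
\end{tabular}
\caption{Pareto and prioritized revision. Rows give the class of $\succ_0$ and
columns the class of $\succ$.}
\label{tab:summary}
\end{table}

Several questions remain open. We have not classified the classes that combine
forbidden patterns with a bound on discrepancy. Theorem~\ref{th:narrow} and
Example~\ref{ex:two} suggest that they behave in further ways. We also do not
know exactly which interval orders can replace the narrow ones in
Theorem~\ref{th:narrow}. Finally, our complexity lower bounds use schemas of
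unbounded arity, and it would be useful to have practical tests for the hard
cases when the arity is small.

\end{document}
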